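# On Regularization by a Cascade of Moving Centers: Unbiased and Nearly Optimal Tracking for Monotone Primal–Dual Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of time-dependent monotone $L$-Lipschitz variational inequalities, such as KKT systems of convex programs. The operator drifts uniformly by at most $\delta$ per time step and is evaluated twice per step, with adversarial errors of size $\varepsilon$. First, we determine the dimension-free minimax tracking error of deterministic methods, up to absolute constants, under every error bound with a quasi-concave modulus. We then construct one method that knows only $L$ and has no regularization bias. It attains the minimax error for all moduli, drifts, and error levels, up to a factor doubly logarithmic in a condition number. This factor is a constant if $\varepsilon=0$ or $\delta=0$. The main tool is a cascade of moving proximal centers whose disturbance gain is bounded independently of the operator. For a fixed problem, it gives residual $O(LD/N+\varepsilon\log\log N)$ after $O(N)$ evaluations started at distance $D$ from a solution. A local version, with two further parameters, covers nonconvex programs under linear independence of the active constraints and strong second-order sufficiency.

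## 1. Introduction

**Problem and motivation.** A primal–dual method running in real time faces two errors: the problem moves while the method iterates, and the gradients supplied by sensors or simulators are inexact. Lagrangians are affine in the multipliers, so nothing need damp these errors. The usual remedy is to regularize.

Vaquero and Cortés [1] bound the tracking error of regularized saddle flows and the bias that regularization creates. They also show how a *moving proximal center* can stabilize a flow while displacing its target only slightly. Their estimates depend on several tuning parameters, and they leave discrete-time guarantees and parameter selection for later work.

**Tuning is the main obstacle.** The right amount of regularization depends on the drift, the disturbances, and the conditioning of the problem, which are rarely known. We ask how small the tracking error can be when all three are known, and whether one method can do about as well without knowing any of them.

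### 1.1. Statement of contributions

The first three answers concern monotone $L$-Lipschitz operators with uniform drift at most $\delta$ and evaluation errors at most $\varepsilon$. Conditioning is described by an error bound $\text{distance}\le\omega(\text{residual})$, with $\omega$ quasi-concave.

- *What is the smallest possible tracking error?* For deterministic methods with two evaluations per step, in unrestricted dimension, it is of order $\omega(r_*)$, where
$$r_*=\varepsilon+\delta\kappa_*,\qquad \kappa_*=L\,\omega(r_*)/r_*$$
(Theorem 5.1).

- *Must a fast method accumulate disturbances?* At most very slowly. On a fixed problem, $O(N)$ evaluations give residual $O(LD/N+\varepsilon\log\log N)$. The same output has residual $O(LD/N^{1-\eta}+\varepsilon\log(2/\eta))$ for every $\eta\in(0,1]$ (Theorem 6.4).

- *Can the regularization tune itself?* A method that knows only $L$ attains the minimax error up to a factor $O(\log\log(16\kappa_*))$. The factor is bounded if $\varepsilon=0$, or if $\varepsilon\ge\delta\kappa_*^{1+\eta}$ for a fixed $\eta>0$. The residual tends to zero when drift and disturbances do (Theorem 7.2 and Corollary 7.3).

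- *What remains true without convexity?* Near a regular KKT curve, the method applies to an augmented Lagrangian with a suitable penalty and trust radius. If the sampling period, disturbances, and initial error are small, the eventual error is linear in the first two and has no bias term (Section 8).

We do not know whether the doubly logarithmic factor is necessary.

## 2. Related work

### 2.1. Regularized saddle flows and tracking

Tikhonov-regularized Lagrangians are used for fixed convex programs in [11], for time-varying convex programs in [4], and for time-varying nonconvex programs in [19]. In these works and in [1], the regularization is chosen in advance and shifts the target. Proximal centers give unbiased convergence for fixed convex problems [9]. Upper and lower tracking bounds for smooth convex minimization appear in [12]. Our bounds concern general monotone operators and hold simultaneously for all admissible error bounds.

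### 2.2. Residual rates and inexact evaluations

With exact evaluations, anchored methods reduce the residual at the rate $O(LD/N)$, which is optimal [20]; see also [8]. Restarts exploit strong monotonicity, sharpness, or Hölder-type growth [3, 8, 15]. Our acceptance test is a restart rule of this kind.

Persistent errors are harder to handle. The estimate of [5] for averaged fixed-point iterations has an error term of order $\varepsilon\sqrt N$. The closest earlier technique is the recursive regularization of Allen-Zhu [2], extended to stochastic minimax problems by Chen and Luo [6]. Adapted to adversarial errors, its analysis loses a multiple of $\varepsilon$ at each of about $\log N$ levels. We keep this recursive structure but cross many levels for the price of one. We are not aware of an earlier dimension-free method that reaches residual $O(\varepsilon)$ in this setting.

### 2.3. Borrowed tools

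Our cascade is a version of the classical approximation of a fractional derivative by geometrically spaced poles [14]. We analyze it with a symmetric multiplier in the manner of Zames and Falb [21]. The lower bound uses a resisting oracle, as in [13].

## 3. Notation and preliminaries

| Symbol | Meaning |
|---|---|
| $F_t,\ Z_t,\ R_t$ | Operator, solution set, and residual at time $t$ |
| $\delta,\ \varepsilon$ | Drift per step and evaluation error |
| $\omega,\ \kappa$ | Error-bound modulus and condition function |
| $r_*,\ \kappa_*,\ D_*$ | Critical residual, condition number, and distance |
| $\bar z_t,\ r_0$ | Published estimate and its initial residual |
| $\ell^j$ | Moving proximal centers |

The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. For $n\ge1$ and $S\ge2$, set
$$\Lambda(n,S)=1+\ln\Big(1+\frac{\ln n}{\ln S}\Big).$$

### 3.1. Basic definitions

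**Monotone problems.** Let $\Omega\subset\mathbb R^d$ be nonempty, closed, and convex, with projection $\Pi_\Omega$ and normal cone $N_\Omega$. Let $F:\Omega\to\mathbb R^d$ be monotone and $L$-Lipschitz. Then $T=F+N_\Omega$ is maximal monotone [17]. Its resolvents $(I+\lambda T)^{-1}$ are therefore everywhere defined and firmly nonexpansive. A *solution* is a zero of $T$.

**Residuals.** The *residual* at $z\in\Omega$ is
$$R(z)=L\,\|z-\Pi_\Omega(z-F(z)/L)\|.$$
Nonexpansiveness of $\Pi_\Omega$ gives three facts that we use freely:

- $R$ is $3L$-Lipschitz.
- $R(z)\le\|v\|$ for every $v\in T(z)$.
- Replacing $F(z)$ by $F(z)+e$ changes $R(z)$ by at most $\|e\|$.

A residual computed from an inexact evaluation is called *measured*.

**Normalization.** Dividing $F$ by $L$ reduces everything to the case $L=1$. All procedures, lemmas, and proofs for $L$-Lipschitz operators use this normalization.

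**Lemma 3.1 (Residuals on a ball).** *Let $\Omega$ be a closed ball of radius $\varrho$. Suppose that $F(\zeta)=0$ for some $\zeta$ within $\varrho/2$ of its center. Then $\|F(z)\|\le7R(z)$ on $\Omega$.*

*Proof.* Put $z^+=\Pi_\Omega(z-F(z))$ and $v=z-F(z)-z^+\in N_\Omega(z^+)$. Then $\|F(z^+)+v\|\le2R(z)$. By the geometry of the ball and monotonicity,
$$\tfrac\varrho2\|v\|\le\langle v,z^+-\zeta\rangle\le\langle F(z^+)+v,z^+-\zeta\rangle\le3\varrho R(z).$$
Hence $\|F(z)\|\le\|v\|+R(z)\le7R(z)$. ∎

### 3.2. Inexact proximal steps

Let $\lambda\ge1$ be an integer, $a\in\mathbb R^d$, and $y\in\Omega$. Put $G(z)=F(z)+(z-a)/\lambda$. The procedure $\mathrm{Prox}_\lambda(a;y)$ starts at $y$ and performs $64\lambda$ extragradient steps
$$z'=\Pi_\Omega\big(z-\tfrac14G(z)\big),\qquad z^+=\Pi_\Omega\big(z-\tfrac14G(z')\big).$$
It uses $128\lambda$ evaluations of $F$.

**Lemma 3.2 (Accuracy of a proximal step).** *If the evaluations have errors at most $\chi$, then the output $z$ and the point $z^*=(I+\lambda T)^{-1}a$ satisfy*
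$$\|z-z^*\|\le2^{-11}\|y-z^*\|+3\lambda\chi .$$

*Proof.* The map $G$ is $2$-Lipschitz and $\lambda^{-1}$-strongly monotone. For an exact step, the extragradient inequality [10] gives
$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\tfrac1{2\lambda}\|z'-z^*\|^2-\tfrac34\|z-z'\|^2\le\big(1-\tfrac1{4\lambda}\big)\|z-z^*\|^2 .$$
The distance thus contracts by a factor at most $1-1/(8\lambda)$. The two evaluation errors move $z^+$ by at most $\frac14(\chi+\chi/2)=3\chi/8$. Summing the geometric series and using $e^{-8}<2^{-11}$ proves the claim. ∎

## 4. Problem formulation and motivating questions

Our model problem is
$$\min_x f_t(x)\quad\text{s.t.}\quad h_t(x)=0,\quad g_t(x)\le0,\tag{4.1}$$
with Lagrangian $\mathcal L^t$ and primal–dual variable $z=(x,p,q)$. If the problem is convex, then
$$F_t=(\nabla_x\mathcal L^t,-\nabla_p\mathcal L^t,-\nabla_q\mathcal L^t)$$
is monotone on $\{q\ge0\}$. For twice continuously differentiable data it is Lipschitz on bounded subsets. It is globally Lipschitz if $\nabla f_t$ is Lipschitz and the constraints are affine. We use only the following properties.

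**Assumption 4.1 (Monotonicity, drift, and disturbances).** For $t=0,1,\dots$, the map $F_t:\Omega\to\mathbb R^d$ is monotone and $L$-Lipschitz, with nonempty solution set $Z_t$. Moreover,
$$\sup_{z\in\Omega}\|F_{t+1}(z)-F_t(z)\|\le\delta .$$
An evaluation at $z$ at time $t$ returns $F_t(z)+e$, where $e$ is arbitrary subject to $\|e\|\le\varepsilon$.

**Assumption 4.2 (Error bound).** For all $t$ and all $z\in\Omega$,
$$\operatorname{dist}(z,Z_t)\le\omega(R_t(z)).$$
Here $\omega$ is nondecreasing, and $\kappa(r)=L\omega(r)/r$ is nonincreasing and at least $1$ on $(0,\infty)$.

In particular, $\omega$ is continuous on $(0,\infty)$ and $\omega(ar)\le a\,\omega(r)$ for $a\ge1$. If $\Omega$ is bounded, Assumption 4.2 always holds with $\omega(r)=\max\{\operatorname{diam}\Omega,r/L\}$. Neither minimizers nor multipliers need be unique.

A *method* receives a point $\bar z_0\in\Omega$ and may project onto $\Omega$. At time $t$ it first publishes $\bar z_t\in\Omega$ and then evaluates $F_t$ at two points of $\Omega$. We write $r_0=R_0(\bar z_0)$ and $T_t=F_t+N_\Omega$.

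When $\varepsilon+\delta>0$, let $r_*$ be the unique positive solution of the first equation below, and define $\kappa_*$ and $D_*$ by the other two:
$$r_*=\varepsilon+\delta\kappa(r_*),\qquad\kappa_*=\kappa(r_*),\qquad D_*=\omega(r_*).\tag{4.2}$$

### 4.1. Why many time scales are needed

Consider the saddle flow with a Tikhonov term and $J$ moving centers,
$$\tau\dot z=-F(z)-\nu z-\sum_{j=1}^J\nu_j(z-\ell^j)+e(t),\qquad\dot\ell^j=\gamma_j(z-\ell^j).\tag{4.3}$$
We apply it to the feasibility problem $\sigma(x-b)=0$, for which $F(x,p)=\sigma(p,b-x)$.

**Proposition 4.3 (Amplification with finitely many centers).** *Let $J\ge0$ and $0<\varepsilon\le25^{-J-1}$. For any $\nu\ge0$ and $\tau,\nu_j,\gamma_j>0$, there are $\sigma\in(0,1]$, $b\in\{0,1\}$, a disturbance with $\|e(t)\|\le\varepsilon$, and a trajectory of (4.3) such that*
$$\limsup_{t\to\infty}\|F(z(t))\|>\tfrac15\,\varepsilon^{1-1/(2J+2)}.$$

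*Proof.* Put $\Gamma=\frac15\varepsilon^{-1/(2J+2)}\ge1$. Suppose that all such limits are at most $\Gamma\varepsilon$, which is at most $1/5$.

Identify $z$ with $x+\mathrm ip$, so that $F(z)=-\mathrm i\sigma(z-b)$. For $\sigma=b=1$ and $e=0$, the equilibrium has residual $\nu/\sqrt{1+\nu^2}$. Hence $\nu\le2\Gamma\varepsilon$.

Let $a(s)=\tau s+\nu+\sum_j\nu_js/(s+\gamma_j)$. Suppose that $\theta>0$ and $\operatorname{Im}a(\mathrm i\theta)\le1$. Take $b=0$, $\sigma=\operatorname{Im}a(\mathrm i\theta)$, and $e(t)=\varepsilon\exp(\mathrm i\theta t)$. The periodic response has residual $\varepsilon\operatorname{Im}a/\operatorname{Re}a$, and the response is unbounded if $\operatorname{Re}a=0$. Therefore
$$\operatorname{Im}a(\mathrm i\theta)\le1\quad\Longrightarrow\quad\operatorname{Im}a(\mathrm i\theta)\le\Gamma\operatorname{Re}a(\mathrm i\theta).\tag{4.4}$$

The rates $\gamma_j$ divide $[0,\infty)$ into at most $J+1$ intervals. On an interval with right endpoint $\gamma\le\infty$, the function
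$$g(\theta)=\nu+\tau\theta+\sum_j\nu_j\min\{1,\theta/\gamma_j\}$$
equals $P+Q\theta$ with $P\ge0$ and $Q>0$. Termwise comparison gives, on that interval,
$$Q\theta/2\le\operatorname{Im}a(\mathrm i\theta)\le g(\theta),\qquad\operatorname{Re}a(\mathrm i\theta)\le P+Q\theta^2/\gamma .$$

Let $G_k=2\Gamma\varepsilon(21\Gamma^2)^k$. Then $6\Gamma G_k<1$ for $k\le J$. Suppose that $g\le G_k$ at the left endpoint of the $k$th interval, as is true for $k=0$. The point $\theta=5\Gamma G_k/Q$ lies to the right of that endpoint. If $\theta\le\gamma/(4\Gamma)$, then
$$\Gamma\operatorname{Re}a(\mathrm i\theta)\le\tfrac94\Gamma G_k<\tfrac52\Gamma G_k\le\operatorname{Im}a(\mathrm i\theta)\le6\Gamma G_k<1,$$
contradicting (4.4). Hence $\gamma<4\Gamma\theta$, and so $g(\gamma)\le G_{k+1}$. By induction every interval is bounded. This is false for the last one. ∎

Within the family (4.3), a worst-case residual $O(\varepsilon)$ thus requires at least order $\log(1/\varepsilon)$ centers. This motivates the construction of Section 6.

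## 5. Limits of tracking and robustness

**Theorem 5.1 (Minimax tracking error).** *Fix $L$, a modulus $\omega$ as in Assumption 4.2, and $\varepsilon,\delta\ge0$ with $\varepsilon+\delta>0$.*

*(i) Consider any deterministic method, which may know these data, and any integer $t_0\ge0$. There are a problem satisfying Assumptions 4.1 and 4.2 with $r_0\le r_*$, and a time $t\ge t_0$, such that*
$$\operatorname{dist}(\bar z_t,Z_t)\ge cD_*,\qquad R_t(\bar z_t)\ge cr_* .$$
*The operators are affine, and the dimension depends on $t_0$ and $\kappa_*$.*

*(ii) There is a deterministic method, depending on $L$ and $\kappa_*$, with $\operatorname{dist}(\bar z_t,Z_t)\le CD_*$ for all $t$ on every problem that satisfies these assumptions and $r_0\le r_*$.*

*Proof.* We have $D_*=\kappa_*r_*$ and
$$\min\{\kappa_*r,D_*\}\le\omega(r)\le D_*+\kappa_*r.\tag{5.1}$$
The instances in Steps 1 and 2 have $\bar z_0=0$, $\operatorname{diam}\Omega=D_*$, and $\operatorname{dist}(z,Z_t)\le\kappa_*R_t(z)$. They therefore satisfy Assumption 4.2, and the residual bound in (i) follows from the distance bound.

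*Step 1: the case $\varepsilon\ge r_*/2$ or $\kappa_*\le56$.* Here $r_*/56\le\varepsilon+\delta\le r_*$. On $\Omega=[-D_*/2,D_*/2]$, take $F_t(z)=(z-\zeta_t)/\kappa_*$, where
$$\zeta_t=\pm\kappa_*\varepsilon/2\quad(t\le t_0),\qquad\zeta_t=\pm\kappa_*(\varepsilon+\delta)/2\quad(t>t_0),$$
with the same sign throughout. Then $R_t(z)=|z-\zeta_t|/\kappa_*$. Through time $t_0$, the oracle may return $z/\kappa_*$ for either sign. For one of the signs, the error at time $t_0+1$ is therefore at least $\kappa_*(\varepsilon+\delta)/2\ge D_*/112$.

*Step 2: the remaining case.* Now $\kappa_*>56$ and $D_*/2<\delta\kappa_*^2\le D_*$. Let $m=\lfloor\kappa_*/56\rfloor$. For orthonormal vectors $u_1,\dots,u_{4m}$ to be chosen, define
$$Q=\sum_{i<4m}u_{i+1}u_i^{\mathsf T},\qquad B=\tfrac12(I-Q),\qquad b_t=\frac{\delta\min\{(t-t_0)_+,m\}}{\sqrt m}\sum_{i\le m}u_i .$$
Let $F_t(x,p)=(B^{\mathsf T}p,\ b_t-Bx)$ on the ball $\Omega$ of radius $D_*/2$ about the origin. This operator is monotone and $1$-Lipschitz, with drift at most $\delta$.

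Since $Q^{4m}=0$, we have $\|B^{-1}\|\le8m$. The zero $\zeta_t=(B^{-1}b_t,0)$ thus has norm at most $8m^2\delta\le D_*/4$. Lemma 3.1 gives
$$\|z-\zeta_t\|\le8m\|F_t(z)\|\le56mR_t(z)\le\kappa_*R_t(z).$$

We choose the $u_i$ while the method runs, in a space of sufficiently large dimension. Each new $u_i$ is taken orthogonal to the previous ones and to both components of all queries made so far. Queries before time $t_0$ are answered as if $Q=0$. We then choose $u_1,\dots,u_m$. Upon the $k$th subsequent query we choose $u_{m+k}$. The exact answer to that query depends only on $u_1,\dots,u_{m+k}$, so all answers are consistent with the final operator.

When $\bar z_{t_0+m}$ is published, only $u_1,\dots,u_{3m}$ have been fixed. Choose the last $m$ vectors orthogonal also to the primal component of $\bar z_{t_0+m}$. Along each of them, $B^{-1}b_{t_0+m}=2\sum_kQ^kb_{t_0+m}$ has coordinate $2\delta m^{3/2}$. The error is therefore at least $2\delta m^2\ge D_*/112^2$. This proves (i).

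*Step 3: a tuned method.* Let $\lambda=\lceil4\kappa_*\rceil$ and $\tau=128\lambda$. Every $\tau$ steps, replace the published point $z$ by $z^+=\mathrm{Prox}_\lambda(z;z)$.

Suppose that this computation starts at time $t$. Put $D=\operatorname{dist}(z,Z_t)$ and $z^*=(I+\lambda T_t)^{-1}z$. Then $\|z-z^*\|\le D$ and $R_t(z^*)\le D/\lambda$. For $t\le s\le t+2\tau$, Lemma 3.2 and (5.1) give
$$\operatorname{dist}(z^+,Z_s)\le2^{-11}D+3\lambda(\varepsilon+\delta\tau)+D_*+\kappa_*(D/\lambda+2\delta\tau)\le D/2+CD_* .$$
During the first $\tau$ steps, the error is at most $D_*+\kappa_*(r_*+\delta\tau)\le CD_*$. Induction proves (ii). ∎

**Remark 5.2 (Interpretation).** Halving a residual $r$ takes about $\kappa(r)$ steps, during which the operator drifts by $\delta\kappa(r)$. Equation (4.2) locates the level at which drift and disturbances cancel this progress. Three cases follow; in each, $\omega$ is enlarged to be at least $r/L$.

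| Structure | Modulus | Order of the critical quantity |
|---|---|---|
| $\mu$-strongly monotone | $3r/\mu$ | $D_*\asymp\varepsilon/\mu+L\delta/\mu^2$ |
| Hölder bound, $0<\theta<1$, $H$ and $L$ fixed | $Hr^\theta$ | $D_*\asymp\varepsilon^\theta+\delta^{\theta/(2-\theta)}$ for small $\varepsilon,\delta$ |
| $\operatorname{diam}\Omega\le D$ | $D$ | $r_*\asymp\varepsilon+\sqrt{LD\delta}$ for $\delta\le LD$ |

The first row has the form of the estimate in [1, Section 5], with solution speed $\delta/\mu$ and flow time $1/L$ per step.

## 6. Cascade regularization

A method that does not know $\omega$ cannot observe its distance to $Z_t$, but it can measure its residual. We therefore need to make the residual small both quickly and robustly.

### 6.1. A universal disturbance gain

Fix $J\ge1$. We use $J+1$ centers, with weights $\pi_j$ and rates $\gamma_j$ given by
$$\pi_j=2^{-j-1},\quad\gamma_j=4^{-j}\quad(0\le j<J),\qquad\pi_J=2^{-J},\quad\gamma_J=0.$$
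The weights sum to one. Driven by a sequence $z_k$, the centers and their average evolve by
$$\ell^j_{k+1}=\ell^j_k+\gamma_j(z_k-\ell^j_k),\qquad y_k=\sum_{j=0}^J\pi_j\ell^j_k.\tag{6.1}$$
If the centers start at zero, then $y=Kz$, where
$$(Kz)_k=\sum_{m=1}^kc_mz_{k-m},\qquad c_m=\sum_{j<J}\pi_j\gamma_j(1-\gamma_j)^{m-1}.$$
Here $c_m\ge0$ and $\sum_mc_m=1-\pi_J$. Put $A=I-K$.

For sequences of length $n$, let $\|x\|_n=(n^{-1}\sum_{k<n}\|x_k\|^2)^{1/2}$. In this norm $\|K\|\le1$ and $\|A\|\le2$.

**Lemma 6.1 (Gain of the cascade).** *Let $\mathcal T$ be maximal monotone with $0\in\mathcal T(0)$, and let $v_k\in\mathcal T(x_k)$ for $0\le k<n$. Then, for every $J$ and $n$,*
$$\|Ax\|_n\le16\,\|Ax+v\|_n .$$

*Proof.* *Step 1: a sector estimate.* With $s=\exp(\mathrm i\theta)-1$, the Fourier symbol of $A$ is
$$a=\pi_J+\sum_{j<J}\pi_j\frac{s}{s+\gamma_j}.$$
Since $\operatorname{Re}s=-|s|^2/2$, we have $|s+\gamma|^2=(1-\gamma)|s|^2+\gamma^2\ge\gamma^2$ for $0<\gamma\le1$. Consequently,
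$$\Big|\frac s{s+\gamma}\Big|\le\min\Big\{2,\frac{|s|}\gamma\Big\},\qquad\operatorname{Re}\frac s{s+\gamma}=\frac{(1-\gamma/2)|s|^2}{(1-\gamma)|s|^2+\gamma^2}.$$
The real part is nonnegative, and it is at least $1/2$ when $|s|\ge\gamma$.

Let $i$ be the least index with $\gamma_i\le|s|$. Then $\operatorname{Re}a\ge\pi_i/2\ge2^{-i-2}$. Since $|s|<4^{1-i}$,
$$|a|\le2\sum_{j\ge i}\pi_j+|s|\sum_{j<i}2^{j-1}\le2^{2-i}.$$
Thus $|a|\le16\operatorname{Re}a$ at every frequency.

*Step 2: extension to all times.* Set $x_k=v_k=0$ for $k<0$. For $k\ge n$, define recursively
$$x_k=(I+\mathcal T)^{-1}\big((Kx)_k\big),\qquad v_k=(Kx)_k-x_k .$$
All pairs $(x_k,v_k)$ lie in the graph of $\mathcal T$, and $f=Ax+v$ vanishes outside $\{0,\dots,n-1\}$.

For every $k$ we have $x_k=(I+\mathcal T)^{-1}((Kx)_k+f_k)$. The resolvent is nonexpansive and fixes $0$, so
$$\|x_k\|\le\sum_mc_m\|x_{k-m}\|+\|f_k\|.$$
Taking partial sums gives $\pi_J\sum_k\|x_k\|\le\sum_k\|f_k\|$. Hence $x$ and $v$ belong to $\ell^2(\mathbb Z)$.

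*Step 3: the multiplier.* Let $H=(A+A^*)/2$ on $\ell^2(\mathbb Z)$. Monotonicity gives
$$\langle Hx,v\rangle=\pi_J\sum_k\langle x_k,v_k\rangle+\frac12\sum_{m\ge1}c_m\sum_k\langle x_k-x_{k-m},v_k-v_{k-m}\rangle\ge0.$$
The operator $A-H$ is skew-adjoint and commutes with $H$. Therefore
$$\|Hx\|^2=\langle Hx,Ax\rangle\le\langle Hx,f\rangle,$$
so $\|Hx\|\le\|f\|$. By Step 1 and Parseval's identity, $\|Ax\|\le16\|Hx\|\le16\|f\|$. Restricting to $0\le k<n$ proves the claim. ∎

**Remark 6.2 (Interpretation).** Up to a constant factor, the weight of each moving center is the square root of its rate. The cascade then acts like a half-order derivative and supplies damping at every frequency. This excludes the resonances used in Proposition 4.3.

### 6.2. One refinement stage

For $z\in\Omega$, $w\in\mathbb R^d$, and $\lambda>0$, define
$$E_\lambda(z,w)=\inf\big\{\|z-\zeta\|/\lambda+\|w-\xi\|:\ \xi\in T(\zeta)\big\}.$$
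This is the distance from $(z,w)$ to the graph of $T$, with position errors discounted by $\lambda$. At scale $1$ it controls the residual:
$$R(z)\le\|w\|+3E_1(z,w).\tag{6.2}$$

Let $\lambda'\ge1$ be an integer, $M=2^J\ge2$, and $\lambda=M\lambda'$. A *stage from $\lambda$ to $\lambda'$* transforms $(z,w)$ as follows.

1. Start all centers at $z$.
2. For $0\le k<M^3$, compute
$$z_k=\mathrm{Prox}_{\lambda'}(y_k+\lambda'w;\ y_k),\qquad u_k=y_k-z_k,$$
and update the centers by (6.1).
3. For an index $k$ minimizing $\|u_k\|$, return $(z',w')=(z_k,\ w+u_k/\lambda')$.

All centers and queries lie in $\Omega$. The stage uses $128M^2\lambda$ evaluations.

**Lemma 6.3 (Refinement with a loss independent of the ratio).** *Let $E=E_\lambda(z,w)$. If the evaluation errors are at most $\chi$, then*
$$\|w'-w\|\le35E+74\chi,\qquad E_{\lambda'}(z',w')\le E/2+9\chi .$$

*Proof.* Let $z_k^*=(I+\lambda'T)^{-1}(y_k+\lambda'w)$ and $e_k=z_k-z_k^*$. Then $y_k-z_k^*=u_k+e_k$, and
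$$w+(u_k+e_k)/\lambda'\in T(z_k^*).\tag{6.3}$$
Lemma 3.2 gives $\|e_k\|\le2^{-11}\|u_k+e_k\|+3\lambda'\chi$. Hence
$$\|e_k\|\le2^{-10}\|u_k\|+4\lambda'\chi.\tag{6.4}$$

The graph of $T$ is closed, so some pair $(\zeta,\xi)$ attains $E$. Define
$$\mathcal T(x)=\lambda'\big(T(\zeta+x)-\xi\big),\qquad x_k=z_k^*-\zeta,\qquad v_k=u_k+e_k+\lambda'(w-\xi).$$
Then $0\in\mathcal T(0)$, and $v_k\in\mathcal T(x_k)$ by (6.3).

Solving (6.1) gives $y-\zeta=K(x+e)+\beta(z-\zeta)$, where $\beta_k=\sum_j\pi_j(1-\gamma_j)^k$. It follows that
$$u=-Ax-Ae+\beta(z-\zeta),\qquad Ax+v=Ke+\beta(z-\zeta)+\lambda'(w-\xi).$$
For $n=M^3$,
$$\|\beta\|_n\le\pi_J+n^{-1/2}\sum_{j<J}\pi_j\gamma_j^{-1/2}=\frac1M+\frac J{2M^{3/2}}\le\frac2M .$$
Thus $\|Ax+v\|_n\le\|e\|_n+2\lambda'E$, and Lemma 6.1 yields
$$\|u\|_n\le18\|e\|_n+34\lambda'E.$$
Substituting (6.4) and absorbing the multiple of $\|u\|_n$ gives $\|u\|_n\le\lambda'(35E+74\chi)$.

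The selected index has $\|u_k\|\le\|u\|_n$, which proves the first claim. For the second, (6.3) and (6.4) give
$$E_{\lambda'}(z',w')\le2\|e_k\|/\lambda'\le2^{-9}(35E+74\chi)+8\chi\le E/2+9\chi.\qquad∎$$

### 6.3. Residual bounds at the optimal speed

A large ratio $M$ increases the cost of a stage but not its error. Stages also become cheaper as $\lambda$ decreases. We spend these savings on ever larger ratios.

Let $N\ge32$ be a power of two. Define
$$h_0=4,\qquad h_{i+1}=\min\{\log_2N,\ h_i+\lfloor h_i/4\rfloor\},\qquad\lambda_i=2^{-h_i}N,$$
stopping at the first index $m$ with $\lambda_m=1$. The procedure $\mathrm{Sweep}(z,N)$ makes one evaluation per time step and works as follows.

1. For each $i<m$, start from $(z,0)$ and apply the stages $\lambda_i\to\lambda_{i+1}\to\dots\to\lambda_m$. Measure the residual of the resulting point.
2. Return the point with the smallest measured residual. Measure its residual once more, and *report* this value.

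**Theorem 6.4 (Fast residual reduction under disturbances).** *Under Assumption 4.1, start $\mathrm{Sweep}(z,N)$ at a time when $z$ is at distance $D$ from the solution set. The sweep uses at most $400N$ evaluations and stores $O(\log N)$ vectors. For every real $n\in[1,N/16]$, the reported residual and the true residual at the time of the report are at most*
$$C\Big(\frac{LD}n+\varepsilon\,\Lambda(n,N/n)+\delta N\Big).\tag{6.5}$$
*In particular, if $\delta=0$, they are bounded by each of*
$$C\Big(\frac{LD}N+\varepsilon\ln\ln N\Big)\qquad\text{and}\qquad C\Big(\frac{LD}{N^{1-\eta}}+\varepsilon\ln\frac2\eta\Big),\quad0<\eta\le1.$$

*Proof.* *Step 1: cost.* The stage leaving $\lambda_j$ has ratio at most $2^{h_j/4}$. It therefore lasts $\tau_j\le128N2^{-h_j/2}$ steps. It is executed $j+1$ times, and $h_j\ge j+4$. The total number of evaluations is at most
$$32N\sum_{j\ge0}(j+1)2^{-j/2}+m+1\le400N.$$
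Only the centers and a bounded number of other vectors need to be stored.

*Step 2: number of stages.* Let $i<m$ be the largest index with $\lambda_i\ge n$. Suppose that $i<m-1$. Then $h_{i+1}>\log_2(N/n)$. Also, $h_{j+1}\ge\frac98h_j$ for $j\le m-2$, and $h_{m-1}<\log_2N$. Hence
$$(9/8)^{m-i-2}\le\frac{\ln N}{\ln(N/n)}=1+\frac{\ln n}{\ln(N/n)}.$$
Thus $m-i\le9\Lambda(n,N/n)$. This also holds when $i=m-1$.

*Step 3: accumulated error.* Consider the run that starts at $\lambda_i$. Let $(z^{(j)},w^{(j)})$ be its pair at scale $\lambda_j$, available at time $t_j$. Let $E_j$ be the value of $E_{\lambda_j}$ at this pair, computed for $T_{t_j}$. Since the sweep began, the operator has drifted by at most $400\delta N$. Hence
$$E_i\le D/n+400\delta N.$$

During stage $j$, evaluations differ from $F_{t_j}$ by at most $\chi_j=\varepsilon+\delta\tau_j$. Passing from $T_{t_j}$ to $T_{t_{j+1}}$ changes $E_{\lambda_{j+1}}$ by at most $\delta\tau_j$. Lemma 6.3 therefore gives
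$$E_{j+1}\le E_j/2+10\chi_j,\qquad\|w^{(j+1)}-w^{(j)}\|\le35E_j+74\chi_j .$$
The first inequality implies $\sum_{j=i}^mE_j\le2E_i+20\sum_{j=i}^{m-1}\chi_j$. Since $w^{(i)}=0$, the second and (6.2) give
$$R_{t_m}(z^{(m)})\le C\Big(E_i+\sum_{j=i}^{m-1}\chi_j\Big)\le C\big(D/n+(m-i)\varepsilon+\delta N\big).$$
Selecting and reporting the best candidate adds at most $3\varepsilon+400\delta N$. Together with Step 2, this proves (6.5).

The two special cases follow by taking $n=N/16$ and $n=\min\{N^{1-\eta},N/16\}$. ∎

## 7. Self-tuning tracking

**Definition 7.1 (Tracker).** Time is divided into epochs, within which the published point $\bar z$ is constant.

The first evaluation of each step measures the residual of $\bar z$. The first such measurement in an epoch is the *level* $\hat r$ of that epoch.

The second evaluation advances successive calls of $\mathrm{Sweep}(\bar z,N)$. In each epoch, the sizes run from the beginning through the list
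$$N=2^5;\quad2^5,2^6;\quad2^5,2^6,2^7;\quad\dots$$

At the end of each step, the following tests are applied in order.

- **Alarm.** If the measured residual of $\bar z$ exceeds $2\hat r$, keep $\bar z$ and start a new epoch.
- **Acceptance.** Otherwise, if a sweep has just reported a residual at most $\hat r/2$, replace $\bar z$ by its output and start a new epoch.

The only problem constant that the tracker uses is $L$.

**Theorem 7.2 (Tracking without tuning).** *Suppose that Assumptions 4.1 and 4.2 hold. Let $\bar r>0$ and $S\ge2$ be any numbers with*
$$\bar r\ge\varepsilon\,\Lambda(\kappa(\bar r),S)+\delta S\kappa(\bar r).\tag{7.1}$$
*Then the tracker has the following properties.*

*(i) $R_t(\bar z_t)\le C(r_0+\bar r)$ for all $t$.*

*(ii) For all $t\ge CS\int_{\bar r}^{\bar r+r_0}\kappa(r)\,dr/r$,*
$$R_t(\bar z_t)\le C\bar r,\qquad\operatorname{dist}(\bar z_t,Z_t)\le C\omega(\bar r).$$

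*(iii) If the bounds $\varepsilon$ and $\delta$ hold only from some time onward, the two estimates in (ii) hold for all large $t$. In particular, $R_t(\bar z_t)\to0$ whenever the drift and the evaluation errors tend to zero.*

*Proof.* *Step 1: bounds valid in every epoch.* Condition (7.1) implies $\varepsilon+\delta\le\bar r$. At each step of an epoch after its first, the preceding measurement was at most $2\hat r$. Therefore
$$R_t(\bar z_t)\le2\hat r+\varepsilon+\delta\le2\hat r+\bar r\tag{7.2}$$
throughout the epoch. The next level is at most $2\hat r+2\bar r$ after an alarm. It is at most $\hat r/2+2\bar r$ after an acceptance.

*Step 2: epochs with a high level.* Call an epoch *high* if $\hat r\ge C_1\bar r$, where $C_1\ge8$ is fixed below, and *low* otherwise. By (7.2), during a high epoch,
$$\operatorname{dist}(\bar z_t,Z_t)\le\omega(3\hat r)\le3\hat r\kappa(\hat r).$$

Let $C_0\ge1$ be the constant in (6.5). Set $n=12C_0\kappa(\hat r)$, and let $N$ be the least power of two with $N\ge16Sn$. Since $\kappa(\hat r)\le\kappa(\bar r)$,
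$$\Lambda(n,N/n)\le\Lambda(\kappa(\bar r),S)+\ln\big(1+\log_2(12C_0)\big).$$
By (6.5) and (7.1), every sweep of size $N$ completed in this epoch reports at most $\hat r/4+C_2\bar r$, with $C_2$ absolute.

Unless the epoch ends earlier, the first such sweep finishes within $1600N\le C_3S\kappa(\hat r)$ steps, with $C_3$ absolute. During this time the measured residual of $\bar z$ is at most
$$\hat r+2\varepsilon+C_3\delta S\kappa(\hat r)\le\hat r+(2+C_3)\bar r .$$
Take $C_1=\max\{8,4C_2,2+C_3\}$. Then no alarm occurs, and the epoch ends by acceptance within $C_3S\kappa(\hat r)$ steps. By Step 1, the next level is at most $3\hat r/4$.

*Step 3: the sequence of levels.* Levels decrease after high epochs. After a low epoch the level is at most $(2C_1+2)\bar r$. The first level is at most $r_0+\varepsilon$, so (7.2) proves (i). It also gives $R_t(\bar z_t)\le C\bar r$ from the first low epoch onward. The distance bound then follows from $\omega(C\bar r)\le C\omega(\bar r)$.

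Let $\hat r_1,\hat r_2,\dots$ be the levels before the first low epoch. The intervals $(3\hat r_j/4,\hat r_j]$ are disjoint and lie in $[\bar r,\bar r+r_0]$. Because $\kappa$ is nonincreasing, these epochs last at most
$$C_3S\sum_j\kappa(\hat r_j)\le\frac{C_3S}{\ln(4/3)}\int_{\bar r}^{\bar r+r_0}\kappa(r)\,\frac{dr}r$$
steps in total. This proves (ii).

*Step 4: eventual bounds.* Suppose that the bounds hold from time $t_1$. If an epoch starts after $t_1$, apply (ii) from its start.

Otherwise the last epoch is infinite, and (7.2) holds after $t_1$. Every sweep size occurs again after $t_1$. If this epoch were high, a sweep of the size chosen in Step 2 would be accepted. The epoch is therefore low, and (7.2) gives the estimates.

Finally, if drift and errors tend to zero, every $\bar r>0$ satisfies (7.1) with $S=2$ for suitable eventual bounds. ∎

**Corollary 7.3 (Near-optimality for every modulus).** *Under Assumptions 4.1 and 4.2, with $\varepsilon+\delta>0$, the tracker satisfies*
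$$\limsup_{t\to\infty}R_t(\bar z_t)\le C\Phi\,r_*,\qquad\limsup_{t\to\infty}\operatorname{dist}(\bar z_t,Z_t)\le C\Phi\,D_*,$$
*where*
$$\Phi=1+\frac{\varepsilon}{r_*}\ln\ln(16\kappa_*).$$
*If $\varepsilon\ge\delta\kappa_*^{1+\eta}$ for some $\eta\in(0,1]$, one may instead take $\Phi=1+\ln(1/\eta)$. If $r_0\le r_*$, these bounds hold at every time.*

*Proof.* For any $S\ge2$, the number $\bar r=\varepsilon\Lambda(\kappa_*,S)+\delta S\kappa_*$ is at least $r_*$. Hence $\kappa(\bar r)\le\kappa_*$, and (7.1) holds. Take $S=2$ for the first value of $\Phi$ and $S=2\kappa_*^\eta$ for the second. In both cases $\bar r\le C\Phi r_*$. The claims follow from Theorem 7.2 and $\omega(C\Phi r_*)\le C\Phi D_*$. ∎

**Remark 7.4 (Interpretation).** Theorem 5.1 shows that knowing $\omega$, $\delta$, and $\varepsilon$ can improve the worst-case error by at most a factor $C\Phi$. One may take $\Phi=1$ when $\varepsilon=0$ or $\delta=0$.

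Under a Hölder bound with exponent $\theta<1$, let $\varepsilon=\delta^a$ and $\delta\to0$. The factor then stays bounded for every $a>0$, except possibly the crossover value $a=1/(2-\theta)$.

## 8. Local tracking for nonconvex problems

We now consider operators on $\mathbb R^d$ that are monotone only near a curve of zeros. The *local tracker* with radius $\varrho$ differs from Definition 7.1 in two ways. Each sweep uses as $\Omega$ the closed ball of radius $\varrho$ about $\bar z$. Levels, alarms, and reports use the norm of the evaluated vector as the measured residual.

**Corollary 8.1 (Local tracking).** *Let $F_t(\hat z_t)=0$ and $\|\hat z_{t+1}-\hat z_t\|\le\varrho$, and let the evaluation errors be at most $\varepsilon$. On the ball of radius $3\varrho$ about $\hat z_t$, suppose that $F_t$ is monotone and $L$-Lipschitz, and that*
$$\|F_{t+1}(z)-F_t(z)\|\le\delta,\qquad\|z-\hat z_t\|\le\omega(\|F_t(z)\|),$$
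*with $\omega$ as in Assumption 4.2. Let $\bar r$ and $S$ satisfy (7.1), and put $r_0=\|F_0(\bar z_0)\|$. Assume, for a sufficiently large absolute constant $C$, that*
$$\|\bar z_0-\hat z_0\|\le\varrho/2,\qquad\omega\big(C(r_0+\bar r)\big)\le\varrho/2 .$$
*Then the local tracker satisfies Theorem 7.2(i) and (ii), with $R_t=\|F_t\|$ and $Z_t=\{\hat z_t\}$.*

*Proof.* We show by induction that $\|\bar z_t-\hat z_t\|\le\varrho/2$. Suppose that this holds through time $t$. Then every ball used so far lies, while in use, in the region where the hypotheses hold.

Theorem 6.4 thus applies to each completed sweep. By Lemma 3.1, the bound (6.5) also holds for the modified report, with a larger absolute constant. The proof of Theorem 7.2 now gives $\|F_{t+1}(\bar z_{t+1})\|\le C(r_0+\bar r)$.

Since $\|\bar z_{t+1}-\hat z_{t+1}\|\le\varrho+\varrho/2+\varrho<3\varrho$, the error bound applies and closes the induction. The proof of Theorem 7.2(i) and (ii) is therefore valid at all times. ∎

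The augmented Lagrangian supplies such operators under the hypotheses of [1, Section 7]. Its local convexity is classical; see [18].

**Proposition 8.2 (Nonconvex programs).** *Consider (4.1) for $t\in[0,t_f]$, without convexity. Suppose that the data and their first two derivatives in $x$ are continuous, and are locally Lipschitz in $t$ uniformly on compact sets of $x$. Let $\hat z(t)$ be a continuous KKT curve satisfying the linear independence constraint qualification and the strong second-order sufficient condition.*

*Then there are a penalty $\rho$, a radius $\varrho$, and a constant $L$ with the following property. If the sampling period $\Delta$, the error level $\varepsilon$, and the initial error are small enough, the local tracker applied to the augmented Lagrangian has error $O(\Delta+\varepsilon)$ after $O(\log(1/\Delta))$ steps. The implied constants depend on the problem.*

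*Proof.* Write $\psi_t=(h_t,g_t)$ and $y=(p,q)$. Let $Y=\{y:q\ge0\}$ and $y^+=\Pi_Y(y+\rho\psi_t(x))$. The augmented Lagrangian is
$$f_t(x)+\frac{\|y^+\|^2-\|y\|^2}{2\rho}.$$
It is concave in $y$, and its saddle operator is
$$F_t(x,y)=\big(\nabla_x\mathcal L^t(x,y^+),\ (y-y^+)/\rho\big).$$
This operator vanishes at $\hat z(t)$ and is Lipschitz in $(t,z)$ near the curve.

Let $I(t)$ index the equalities and the inequalities with positive multiplier at $\hat z(t)$. Debreu's lemma [7] states that a symmetric matrix positive definite on $\ker B$ becomes positive definite after adding a large multiple of $B^{\mathsf T}B$. The second-order condition therefore gives, for large $\rho$,
$$\nabla^2_{xx}\mathcal L^t+\rho\sum_{j\in I(t)}\nabla\psi_t^j(\nabla\psi_t^j)^{\mathsf T}\succ0\quad\text{at }\hat z(t).$$
Since $I(t_0)\subset I(t)$ for $t$ near $t_0$, compactness gives one $\rho$ for all $t$.

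Near $(t_0,\hat z(t_0))$, each generalized $x$-Hessian of the augmented Lagrangian has the form
$$\nabla^2_{xx}\mathcal L^t(x,y^+)+\rho\sum_j\theta_j\nabla\psi_t^j(\nabla\psi_t^j)^{\mathsf T},$$
with $\theta_j\in[0,1]$ and $\theta_j=1$ on $I(t_0)$. These matrices are positive definite nearby, so $F_t$ is locally monotone.

If $F_t(x,y)=(a,b)$, then $\nabla_x\mathcal L^t(x,y^+)=a$ and $\psi_t(x)+b\in N_Y(y^+)$. By Robinson's theorem [16], under our two conditions this perturbed KKT system has a locally unique solution. It is Lipschitz in $(a,b)$, uniformly for $t$ near $t_0$. Since $y-y^+=\rho b$, a linear error bound follows.

Compactness gives a common radius, Lipschitz constant, and linear modulus. Sampling gives $\delta=O(\Delta)$. Corollary 8.1 now applies with $S=2$ and $\bar r$ a constant multiple of $\Delta+\varepsilon$. ∎

## 9. Conclusions

For monotone Lipschitz problems with uniformly bounded drift and a quasi-concave error bound, the dimension-free deterministic minimax tracking error is of order $\omega(r_*)$. A cascade of moving centers reaches this error, up to a doubly logarithmic factor, without bias and with knowledge of $L$ alone. The following questions remain open.

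- Can the factor $\log\log N$ in Theorem 6.4 be removed? Any sweep satisfying (6.5) without $\Lambda$ would make the tracker optimal up to an absolute constant in every regime.
- Can the method adapt to an unknown $L$ under adversarial errors?
- In the nonconvex case, can the penalty and the trust radius also be chosen online?

## References

1. M. Vaquero and J. Cortés, *On the regularization of primal–dual dynamics in time-dependent nonconvex optimization*, arXiv:2610.19916, 2026.
2. Z. Allen-Zhu, *How to make the gradients small stochastically: Even faster convex and nonconvex SGD*, NeurIPS, 2018.
3. D. Applegate, O. Hinder, H. Lu, and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023).
4. A. Bernstein, E. Dall'Anese, and A. Simonetto, *Online primal-dual methods with measurement feedback for time-varying convex optimization*, IEEE Trans. Signal Process., 67 (2019).
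5. M. Bravo, R. Cominetti, and M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, Math. Program., 175 (2019).
6. L. Chen and L. Luo, *Near-optimal algorithms for making the gradient small in stochastic minimax optimization*, J. Mach. Learn. Res., 25 (2024).
7. G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica, 20 (1952).
8. J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, COLT, 2020.
9. D. Goldsztajn and F. Paganini, *Proximal regularization for the saddle point gradient dynamics*, IEEE Trans. Automat. Control, 66 (2021).
10. G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, 12 (1976).
11. J. Koshal, A. Nedić, and U. V. Shanbhag, *Multiuser optimization: Distributed algorithms and error analysis*, SIAM J. Optim., 21 (2011).
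12. L. Madden, S. Becker, and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, J. Optim. Theory Appl., 189 (2021).
13. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).
14. A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, *Frequency-band complex noninteger differentiator: Characterization and synthesis*, IEEE Trans. Circuits Syst. I, 47 (2000).
15. J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.
16. S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980).
17. R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970).
18. R. T. Rockafellar, *Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality*, Math. Program., 198 (2023).
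19. Y. Tang, E. Dall'Anese, A. Bernstein, and S. Low, *Running primal-dual gradient method for time-varying nonconvex problems*, arXiv:1812.00613, 2018.
20. T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, ICML, 2021.
21. G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968).
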